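# SPAN: Optimal Lower-Level Complexity for Bilevel Optimization under Flatness

Claude

*Autonomous unpublished manuscript*

## Abstract

Retrieval-augmented agentic reinforcement learning can be posed as a bilevel problem whose expensive lower-level gradient is evaluated once every $T$ rounds. However, the existing guarantee, for the BRIDGE method of Xiao et al. (2026), requires exact gradients and slows down linearly in both $T$ and the penalty parameter. In this paper, we determine how many lower-level gradients are needed when the upper-level objective is flat near the iterates. We introduce SPAN, a first-order method that reaches any accuracy $\epsilon$ allowed by BRIDGE's error floor with $O(\epsilon^{-3/2}+\sigma_g^2\epsilon^{-9/4})$ lower-level and $O(\epsilon^{-2}+\sigma_f^2\epsilon^{-7/2})$ upper-level gradient samples, where $\sigma_g^2$ and $\sigma_f^2$ are their variances. For a Polyak–Łojasiewicz lower level, the best earlier lower-level counts we know are $O(\epsilon^{-2})$ without noise and $\tilde O(\epsilon^{-6})$ with noise. We also prove that no randomized algorithm improves the exponents $3/2$, $9/4$ or $7/2$.

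## 1 Introduction

Xiao et al. (2026) train a language-model policy $\theta$ together with a retriever $\eta$ by solving

$$\min_{\theta,\eta}\ f(\theta,\eta)\quad\text{s.t.}\quad \eta\in S(\theta):=\arg\min_{\eta'}g(\theta,\eta'),\tag{1}$$

where $f=\mathcal J_{\rm RL}$ is the reinforcement-learning (RL) loss and $g=\mathcal L_{\rm RAG}$ is the retrieval-augmented generation (RAG) loss. Their method, BRIDGE, updates $\theta$ along $\nabla_\theta f$ in every round, and $\eta$ along $\nabla_\eta(f+\gamma g)$ once every $T$ rounds. Suppose $f$ is flat in $\eta$, with exponent $p\in(1,3/2]$ and average defect $\bar\delta$. After substituting the step sizes, their Theorem 1 bounds the mean squared stationarity residual over $R$ rounds by

$$O\big(\gamma T/R+\gamma^{-2(p-1)/(2-p)}+\gamma\bar\delta\big).\tag{2}$$

This certifies a residual $\epsilon$ only above the floor $\bar\delta^{(p-1)/p}$, and it takes order $\epsilon^{-p/(p-1)}\ge\epsilon^{-3}$ exact RAG gradients to do so.

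However, flatness carries more information than this analysis uses. Along the graph of $S$, the joint gradient of $f$ almost equals the bilevel gradient. A direction that decreases $f$ throughout a small ball is therefore a bilevel descent direction, wherever the graph passes through that ball. Such a direction can be computed from RL gradients alone. RAG gradients then only need to locate the graph to accuracy $\sqrt\epsilon$.

Our contributions are as follows.

**C1)** We propose SPAN, which handles noise at both levels and works with a constant penalty $\gamma$. With flatness assumed only at the iterates, as for BRIDGE, it already improves the count given by (2).

**C2)** With flatness within distance $2\sqrt\epsilon$ of the iterates, SPAN attains the squared residual

$$O\Big(\frac1R+\Big(\frac TR\Big)^{4/3}+\Big(\frac{\sigma_f^2}R\Big)^{4/7}+\Big(\frac{\sigma_g^2T}R\Big)^{8/9}+\bar\delta^{2(p-1)/p}\Big)\tag{3}$$

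with any fixed probability, using one RL sample per round and one RAG sample every $T$ rounds.

**C3)** We show that the second, third and fourth terms of (3) are optimal for all randomized algorithms. We also show that BRIDGE needs $\Omega(\epsilon^{-2})$ exact RAG gradients even on problems that are exactly flat everywhere.

### 1.1 Related Work

**First-order bilevel optimization.** Under a Polyak–Łojasiewicz (PL) condition, Chen et al. (2024) obtain $\tilde O(\epsilon^{-2})$ exact and $\tilde O(\epsilon^{-6})$ noisy gradient complexity. Without flatness, the exponent $6$ is optimal in the standard smoothness class (Gu et al., 2026; Zhang et al., 2026), and higher lower-level smoothness only moves it toward $4$ (Pan and Yang, 2026). With exact gradients, strong convexity and extra smoothness give $\tilde O(\epsilon^{-7/4})$ (Chen et al., 2025). The closest work is Jiang et al. (2025a,b), who introduced flatness and obtained $O(\epsilon^{-2})$ exact gradients down to the same floor.

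**Table 1.** Samples needed for gradient norm $O(\epsilon)$. Rows that use flatness require $\epsilon\gtrsim\bar\delta^{(p-1)/p}$.

| Result | Flatness | RAG, exact | RAG, noisy | RL, noisy |
|---|---|---|---|---|
| Chen et al. (2024) | none | $\tilde O(\epsilon^{-2})$ | $\tilde O(\epsilon^{-6})$ | $\tilde O(\epsilon^{-6})$ |
| Jiang et al. (2025a) | at iterates | $O(\epsilon^{-2})$ | – | – |
| Xiao et al. (2026) | at iterates | $O(\epsilon^{-p/(p-1)})$ | – | – |
| Theorem 1(a) | at iterates | $O(\epsilon^{-2})$ | $O(\epsilon^{-7/2})$ | $O(\epsilon^{-4})$ |
| **Theorem 1(b)** | near iterates | $O(\epsilon^{-3/2})$ | $O(\epsilon^{-9/4})$ | $O(\epsilon^{-7/2})$ |
| **Theorem 2** | everywhere | $\Omega(\epsilon^{-3/2})$ | $\Omega(\epsilon^{-9/4})$ | $\Omega(\epsilon^{-7/2})$ |

**Optimization with Lipschitz Hessians.** Descent directions common to a ball go back to Goldstein (1977). Cutkosky et al. (2023) relate Goldstein stationarity to ordinary stationarity when the Hessian is Lipschitz. We compute these directions by stochastic extragradient (Juditsky et al., 2011). We track the retriever by normalized steps with implicit gradient transport (Arnold et al., 2019; Cutkosky and Mehta, 2020).

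**Lower bounds.** Randomly rotated chains and Bernoulli oracles are due to Carmon et al. (2020) and Arjevani et al. (2023). Pan and Yang (2026) also hide a weak signal in the lower level. The single-level $\Omega(\epsilon^{-7/2})$ bound is due to Arjevani et al. (2020), and we include it for completeness. The exponents $3/2$ and $9/4$ are the new part. Deterministic methods need $\Omega(\epsilon^{-7/4})$ exact gradients even for single-level problems (Zhou, 2026), so the two levels must be counted separately to see the exponent $3/2$.

## 2 Preliminaries: Penalty Objective and Flatness

Write $z=(\theta,\eta)$ and $g^*(\theta)=\min_\eta g(\theta,\eta)$. As in Xiao et al. (2026), let

$$\mathcal L_\gamma=f+\gamma g,\qquad F(\theta):=\mathcal L_\gamma^*(\theta)=\min_\eta\mathcal L_\gamma(\theta,\eta)-\gamma g^*(\theta).$$

For quantities indexed by the iterates $z_0,\dots,z_{N-1}$, put $\operatorname{avg}[X_n]=\frac1N\sum_{n<N}\mathbb EX_n$.

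**Assumption 1 (Lipschitz continuity).** The gradients and Hessians of $f$ and $g$ are $L$-Lipschitz. The minima above are attained. Both $F(\theta_0)-\inf F$ and $g(z_0)-g^*(\theta_0)$ are at most $\Delta<\infty$.

**Assumption 2 (Lower-level landscape).** For all $\theta$ and all $\gamma\ge\gamma_0>0$, the functions $\psi=g(\theta,\cdot)$ and $\psi=\gamma^{-1}\mathcal L_\gamma(\theta,\cdot)$ are $\mu$-PL, meaning $\|\nabla\psi\|^2\ge2\mu(\psi-\min\psi)$. We set $\kappa=L/\mu\ge1$.

**Assumption 3 (Upper-level flatness with radius $\rho$).** There are $p\in(1,3/2]$, $C\ge0$ and $\delta_n\ge0$ with $\operatorname{avg}[\delta_n]\le\bar\delta$ such that

$$|f(\theta,\eta)-f(\theta,\eta^*)|\le C\|\eta-\eta^*\|^p+\delta_n$$

for all $\eta$, all $\theta$ with $\|\theta-\theta_n\|\le\rho$, and all $\eta^*\in S(\theta)$.

**Assumption 4 (Gradient samples).** An RL sample at $z$ is an estimate of $\nabla f(z)$, and a RAG sample is an estimate of $\nabla g(z)$. Given the past, they are unbiased and have variances at most $\sigma_f^2$ and $\sigma_g^2$, respectively.

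The setting of Xiao et al. is $\rho=\sigma_f=\sigma_g=0$. If the flatness inequality holds at every $\theta$ with a common defect, Assumption 3 holds for every radius.

We use two standard facts.

- **(F1)** A smooth $\mu$-PL function satisfies $\frac\mu2\operatorname{dist}(\eta,\arg\min\psi)^2\le\psi(\eta)-\min\psi$. Hence $\mu\operatorname{dist}(\eta,\arg\min\psi)\le\|\nabla\psi(\eta)\|$ (Karimi et al., 2016).
- **(F2)** If $\psi(\theta,\eta)$ is jointly smooth and uniformly PL in $\eta$, then $\min_\eta\psi$ has the Lipschitz gradient $\nabla_\theta\psi(\theta,\eta^*)$, where $\eta^*$ is any minimizer (Nouiehed et al., 2019, Lemma A.5).

## 3 Bilevel descent from upper-level gradients

### 3.1 Landscape analysis

The first lemma compares $\nabla f$ with $\nabla F$ on the graph of $S$. All proofs are in the appendices.

**Lemma 1.** Under Assumptions 1–2, let $c_0=1+\kappa(1+1/\gamma_0)$. For all $\gamma\ge\gamma_0$, all $\theta,\theta'$ and all $\eta^*\in S(\theta)$,

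$$\operatorname{dist}(\eta^*,S(\theta'))\le\kappa\|\theta-\theta'\|,\tag{4}$$

$$\|\nabla f(\theta,\eta^*)-(\nabla F(\theta),0)\|\le c_0\|\nabla_\eta f(\theta,\eta^*)\|.\tag{5}$$

Flatness makes the right side of (5) small. So at a point $z$ near the graph, we look for a vector $y$ that correlates with every gradient of $f$ within distance $D$ of $z$. With $b=\nabla f(z)$ and $A=\nabla^2f(z)$, this is, up to $O(D^3)$, the bilinear game

$$\max_{\|y\|\le D}\ \min_{\|x\|\le D}\ \langle y,b+Ax\rangle=D\min_{\|x\|\le D}\|b+Ax\|.\tag{6}$$

The game is convex–concave whatever the signs of the eigenvalues of $A$. If its value is large, the policy block of $-y$ decreases $F$. If its value is small, $z+x$ is nearly stationary for $f$, and we will show that its policy block is then nearly stationary for $F$.

### 3.2 Sample-efficient algorithm design

Given $\epsilon\in(0,1]$, a radius $D\in[\epsilon,\sqrt\epsilon]$ and a constant $0<\alpha\le1/(4\kappa)$, set

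$$N=\Big\lceil\frac1{\alpha^2\epsilon D}\Big\rceil,\quad K=\Big\lceil\frac D\epsilon\Big\rceil,\quad \tau=\frac\epsilon\alpha,\quad \ell=2\kappa\alpha D,\quad\beta=\sqrt\ell,$$

$$B_f=1+\Big\lceil\frac{\sigma_f^2}{\epsilon D}\Big\rceil,\qquad B_g=1+\Big\lceil\frac{\sigma_g^2}{\ell^{3/2}}\Big\rceil .$$

Each occurrence of $\hat\nabla f$ or $\hat\nabla_\eta g$ averages $B_f$ or $B_g$ fresh samples, respectively. Let $\Pi$ be the projection onto $\mathcal W=\{(x,y):\|x\|,\|y\|\le D\}$. We access the game (6) at $z_n$ through

$$\hat V_n(x,y)=\big(\hat\nabla f(z_n+y)-\hat\nabla f(z_n),\ -\hat\nabla f(z_n+x)\big).$$

**Algorithm 1 (SPAN).**

1. Let $m_0$ be the average of $\lceil B_g/\beta\rceil$ samples of $\nabla_\eta g(z_0)$.
2. For $n=0,\dots,N-1$:
   - *Game.* Starting from $v_0=0$, compute for $k=0,\dots,K-1$
   $$w_k=\Pi\big(v_k-\tfrac1{2L}\hat V_n(v_k)\big),\qquad v_{k+1}=\Pi\big(v_k-\tfrac1{2L}\hat V_n(w_k)\big).$$
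   Let $(\bar x_n,\bar y_n)=\frac1K\sum_kw_k$. Let $q_n$ be the first block of the average of the computed values $\hat V_n(w_k)$.
   - *Policy.* Set $\alpha_n=\alpha\tau/(\tau+\|q_n\|)$ and $\theta_{n+1}=\theta_n-\alpha_n(\bar y_n)_\theta$.
   - *Retriever.* With the convention $0/0=0$, set $\eta_{n+1}=\eta_n-\ell\,m_n/\|m_n\|$ and
   $$m_{n+1}=(1-\beta)m_n+\beta\,\hat\nabla_\eta g\big(z_n+(z_{n+1}-z_n)/\beta\big).$$
3. Draw $n$ uniformly from $\{0,\dots,N-1\}$ and put $(\hat\theta,\bar\eta)=z_n+\bar x_n$.
4. Let $L'=L(1+1/\gamma)$ and $\lambda=1-\mu/(2L')$. From $\bar\eta$, take $J=\lceil\log_\lambda\epsilon^2\rceil$ stochastic gradient steps of size $1/L'$ on $\gamma^{-1}\mathcal L_\gamma(\hat\theta,\cdot)$. Step $j=0,\dots,J-1$ uses $1+\lceil\sigma_f^2\lambda^{-j}\rceil$ RL samples and $1+\lceil\sigma_g^2\lambda^{-j}\rceil$ RAG samples. Output $\hat\theta$ and the last iterate $\hat\eta$.

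**Interpretation.** For $D=\sqrt\epsilon$, a productive iteration decreases $F$ by order $\epsilon^{3/2}$, which gives the exponent $3/2$. Gradient transport keeps the retriever within $\sqrt\epsilon$ of the graph with $O(1+\sigma_g^2\epsilon^{-3/4})$ samples per iteration, which gives $9/4$. The damping in $\alpha_n$ limits the harm when noise pushes the retriever too far away. An accurate retriever is computed only once, in Step 4.

## 4 Convergence guarantee of SPAN

We first record that a constant penalty suffices for the original problem.

**Corollary 1 (Approximate stationary point).** Let Assumptions 1–2 hold and $\gamma\ge\max\{\gamma_0,2\kappa\}$. Suppose that

$$\|\nabla\mathcal L_\gamma^*(\theta)\|+\|\nabla_\eta\mathcal L_\gamma(\theta,\eta)\|+\sup_{\eta^*\in S(\theta)}\|\nabla_\eta f(\theta,\eta^*)\|=O(\epsilon).\tag{7}$$

Then $\|\nabla f(\theta,\eta)\|+\|\nabla_\eta g(\theta,\eta)\|=O(\epsilon)$. Thus $(\theta,\eta)$ has KKT residual $O(\epsilon)$, with multiplier zero, for problem (1) written with the constraint $\nabla_\eta g=0$. Moreover, $\sup_{\gamma'\ge\gamma_0}\|\nabla\mathcal L^*_{\gamma'}(\theta)\|=O(\epsilon)$.

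The first two terms of (7) form the residual bounded in (2). Let $N_f$ and $N_g$ denote the numbers of RL and RAG samples.

**Theorem 1 (Convergence of SPAN).** Let Assumptions 1–4 hold. Fix $\gamma\ge\gamma_0$ and $\pi\in(0,1)$, and let $\epsilon\in(0,1]$ satisfy $\epsilon\ge\bar\delta^{(p-1)/p}$. For a sufficiently small constant $\alpha$, the output of SPAN satisfies (7) with probability at least $1-\pi$ in both of the following cases.

**(a)** $\rho=0$ and $D=\epsilon$. Then
$$N_g=O(\epsilon^{-2}+\sigma_g^2\epsilon^{-7/2}),\qquad N_f=O(\epsilon^{-2}+\sigma_f^2\epsilon^{-4}).$$

**(b)** $\rho=2\sqrt\epsilon$ and $D=\sqrt\epsilon$. Then
$$N_g=O(\epsilon^{-3/2}+\sigma_g^2\epsilon^{-9/4}),\qquad N_f=O(\epsilon^{-2}+\sigma_f^2\epsilon^{-7/2}).$$

The value of $\alpha$ and the hidden constants depend only on $L,\mu,C,\Delta,\gamma_0,\gamma$ and $\pi$.

**Theorem 2 (Optimality).** There are absolute constants $c,\epsilon_0,L,C,\Delta>0$ with the following property. Let $0<\epsilon\le\epsilon_0$, $p\in(1,3/2]$, $\gamma\ge1$ and $\sigma_f,\sigma_g\ge0$. Consider all problems, in all dimensions, that satisfy Assumptions 1–4 with $z_0=0$, $\mu=1/2$, $\gamma_0=1$, $\rho=\infty$ and $\bar\delta=0$. Suppose that on each of them a randomized algorithm uses at most $N_f,N_g<\infty$ samples and outputs $\hat\theta$ with $\|\nabla F(\hat\theta)\|\le\epsilon/2$ with probability at least $1/2$. Then

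$$N_g\ge c\,(\epsilon^{-3/2}+\sigma_g^2\epsilon^{-9/4}),\qquad N_f\ge c\,\sigma_f^2\epsilon^{-7/2}.$$

Each bound holds however large the other budget is.

**Periodic retriever updates.** With one RL sample per round and one RAG sample every $T$ rounds, SPAN takes $O(N_f+TN_g)$ rounds. In case (b) this is

$$R=O\big(\epsilon^{-2}+T\epsilon^{-3/2}+\sigma_f^2\epsilon^{-7/2}+T\sigma_g^2\epsilon^{-9/4}\big),\tag{8}$$

and solving for $\epsilon$ gives (3). This schedule lets RL samples use perturbed retrievers. If, as in BRIDGE, the retriever must stay fixed during each period, we start a new period for each of the $O(\epsilon^{-2})$ RL minibatches. The only change in (8) is that $\epsilon^{-2}$ becomes $T\epsilon^{-2}$.

> **Key finding: long periods are free.** For fixed positive noise levels, the optimal number of rounds is $\Theta(\epsilon^{-7/2}+T\epsilon^{-9/4})$ for every $T$, under either schedule. Any period up to $\epsilon^{-5/4}$ costs only a constant factor. With exact gradients and the first schedule, periods up to $\epsilon^{-1/2}$ retain the $O(\epsilon^{-2})$ rate of gradient descent, and (8) is optimal for all longer periods.

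The larger flatness radius alone does not give BRIDGE these rates.

**Proposition 1 (BRIDGE is slower).** For every $\epsilon\in(0,1]$ there is a scalar problem satisfying Assumptions 1–3 with absolute constants, $\rho=\infty$ and $\bar\delta=0$, such that the following holds. For all step sizes $0\le a\le1$ and $0\le b\le\gamma/(1+\gamma)$, the BRIDGE updates

$$\theta_{r+1}=\theta_r-a\nabla_\theta f(z_r),\qquad\eta_{r+1}=\eta_r-\tfrac b\gamma\mathbf 1_{\{T\mid r\}}\nabla_\eta\mathcal L_\gamma(z_r)$$

started at $0$ have $|F'(\theta_r)|=\epsilon$ for all $r\le T\lfloor\epsilon^{-2}\rfloor$.

This range includes the step sizes prescribed by Xiao et al.

## 5 Conclusion

Under flatness near the iterates, the lower-level sample complexity of (1) is $\Theta(\epsilon^{-3/2}+\sigma_g^2\epsilon^{-9/4})$, with no logarithmic factors. Our guarantee holds with any fixed probability, whereas (2) bounds a mean square. We do not claim that the noiseless RL term $\epsilon^{-2}$ is optimal. As in Xiao et al. (2026), the analysis does not cover accuracies below the floor, low-rank adapters or biased surrogate gradients. SPAN also stores a constant number of parameter-sized vectors beyond those of BRIDGE.

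## A Proofs of the upper bounds

Throughout, $D^2\le\epsilon\le D\le1$. Hidden constants do not depend on $\alpha$ until $\alpha$ is fixed in Section A.4. Put

$$d_n=\operatorname{dist}(\eta_n,S(\theta_n)),\qquad G_n=\sup\{\|\nabla_\eta f(\theta,\eta^*)\|:\ \|\theta-\theta_n\|\le2D,\ \eta^*\in S(\theta)\}.$$

### A.1 Consequences of flatness

**Proof of Lemma 1.** Since $\nabla_\eta g(\theta,\eta^*)=0$, we have $\|\nabla_\eta g(\theta',\eta^*)\|\le L\|\theta-\theta'\|$. Now (F1) gives (4).

Let $u=\nabla_\eta f(\theta,\eta^*)=\nabla_\eta\mathcal L_\gamma(\theta,\eta^*)$. By (F1), some minimizer $\eta_\gamma$ of $\mathcal L_\gamma(\theta,\cdot)$ satisfies $\|\eta_\gamma-\eta^*\|\le\|u\|/(\gamma\mu)$. By (F2),

$$\nabla F(\theta)-\nabla_\theta f(\theta,\eta^*)=\nabla_\theta\mathcal L_\gamma(\theta,\eta_\gamma)-\nabla_\theta\mathcal L_\gamma(\theta,\eta^*).$$

This has norm at most $\kappa(1+1/\gamma)\|u\|$. Adding the $\eta$-block $u$ proves (5). ∎

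**Lemma 2.** In both cases of Theorem 1, $\operatorname{avg}[G_n]=O(\epsilon)$.

**Proof.** Let $t=\epsilon^{1/(p-1)}\le\epsilon$, so that $\bar\delta\le\epsilon t$. Take $\|\theta-\theta_n\|\le\rho$, $\eta^*\in S(\theta)$ and $u=\nabla_\eta f(\theta,\eta^*)\ne0$. Smoothness and flatness at $\eta=\eta^*+tu/\|u\|$ give $t\|u\|-Lt^2/2\le Ct^p+\delta_n$. Hence

$$\|u\|\le(C+L/2)\epsilon+\delta_n/t,$$

and averaging proves case (b). In case (a), by (4), every pair in the definition of $G_n$ is within $4\kappa\epsilon$ of a pair $(\theta_n,\eta')$ with $\eta'\in S(\theta_n)$. This adds at most $4\kappa L\epsilon$ to the bound. ∎

The next lemma is an interpolation estimate of Landau–Kolmogorov type. It shows that a retriever error of order $D$ costs only $D^2$.

**Lemma 3.** If $d_n\le D$ and $\bar z=(\bar\theta,\bar\eta)$ satisfies $\|\bar z-z_n\|\le D$, then $\operatorname{dist}(\bar\eta,S(\bar\theta))\le3\kappa D$ and

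$$\|\nabla F(\bar\theta)\|=O(\|\nabla f(\bar z)\|+G_n+D^2).$$

**Proof.** By (4), there is $z^*=(\bar\theta,\eta^*)$ with $\eta^*\in S(\bar\theta)$ such that $e=\bar z-z^*$ has norm at most $3\kappa D$. Fix a unit vector $v$. Again by (4), there is $z'=(\bar\theta+Dv,\eta')$ on the graph of $S$ such that $w=z'-z^*$ has norm at most $2\kappa D$.

The Hessian $\nabla^2f(z^*)$ is symmetric, so two Taylor expansions at $z^*$ give

$$\langle\nabla f(\bar z)-\nabla f(z^*),w\rangle=\langle\nabla f(z')-\nabla f(z^*),e\rangle+O(D^3).$$

The vector $e$ has zero $\theta$-block, and both gradients on the right have $\eta$-blocks of norm at most $G_n$. So the right side is $O(G_nD+D^3)$. By (5),

$$\langle\nabla f(z^*),w\rangle=D\langle\nabla F(\bar\theta),v\rangle+O(G_nD).$$

Combine the two displays, divide by $D$, and maximize over $v$. ∎

### A.2 Solving the game

Let $b_n=\nabla f(z_n)$ and $A_n=\nabla^2f(z_n)$. Define

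$$\nu_n=\|b_n+A_n\bar x_n\|,\qquad e_n=\|q_n-A_n\bar y_n\|,$$

$$\mathrm{gap}_n=D\nu_n+D\|A_n\bar y_n\|-\langle b_n,\bar y_n\rangle.$$

The last quantity is the duality gap of $(\bar x_n,\bar y_n)$ in (6), so it is nonnegative.

**Lemma 4.** Conditionally on the history before iteration $n$, $\mathbb E\,\mathrm{gap}_n=O(\epsilon D)$ and $\mathbb Ee_n=O(\epsilon)$.

**Proof.** Drop the index $n$. The map $V(x,y)=(Ay,-b-Ax)$ is $L$-Lipschitz. Let $\zeta_k=\hat V(w_k)-V(w_k)$ and $\zeta_k'=\hat V(v_k)-V(v_k)$. Given its past, each of these errors has mean of norm at most $LD^2\le L\epsilon$ and variance at most $3\sigma_f^2/B_f\le3\epsilon D$. Hence each has second moment $O(\epsilon D)$. By orthogonality of martingale differences, $\bar\zeta=\frac1K\sum_k\zeta_k$ satisfies

$$\mathbb E\|\bar\zeta\|\le L\epsilon+\sqrt{3\epsilon D/K}=O(\epsilon).$$

Since $q-A\bar y$ is the first block of $\bar\zeta$, this bounds $\mathbb Ee_n$.

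Let $a=1/(2L)$ and $w\in\mathcal W$. The optimality conditions of the two projections give

$$2a\langle\hat V(w_k),v_{k+1}-w\rangle\le\|v_k-w\|^2-\|v_{k+1}-w\|^2-\|v_{k+1}-v_k\|^2,$$

$$2a\langle\hat V(v_k),w_k-v_{k+1}\rangle\le\|v_k-v_{k+1}\|^2-\|w_k-v_{k+1}\|^2-\|w_k-v_k\|^2.$$

By Young's inequality,

$$2a\langle\hat V(w_k)-\hat V(v_k),w_k-v_{k+1}\rangle\le\|w_k-v_{k+1}\|^2+3a^2\big(L^2\|w_k-v_k\|^2+\|\zeta_k\|^2+\|\zeta_k'\|^2\big).$$

Add the three inequalities, use $3a^2L^2\le1$, and average over $k$:

$$\frac1K\sum_k\langle\hat V(w_k),w_k-w\rangle\le\frac{D^2}{aK}+\frac{3a}{2K}\sum_k\big(\|\zeta_k\|^2+\|\zeta_k'\|^2\big)=:Z.$$

Here $\mathbb EZ=O(\epsilon D)$. For $w=(x,y)$, symmetry of $A$ gives

$$\frac1K\sum_k\langle V(w_k),w_k-w\rangle=\langle y,b+A\bar x\rangle-\langle\bar y,b+Ax\rangle,$$

whose maximum over $\mathcal W$ is $\mathrm{gap}$. Therefore

$$\mathrm{gap}\le Z+\sqrt2D\|\bar\zeta\|-\frac1K\sum_k\langle\zeta_k,w_k\rangle.$$

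The point $w_k$ is fixed before $\zeta_k$ is sampled, so $|\mathbb E\langle\zeta_k,w_k\rangle|\le\sqrt2L\epsilon D$. Taking expectations finishes the proof. ∎

### A.3 Tracking the retriever

**Lemma 5.** $\operatorname{avg}[d_n]=O(\alpha D)$ and $\operatorname{avg}[d_n^2]=O(\epsilon)$.

**Proof.** The policy step has norm at most $\alpha D=\ell/(2\kappa)$, so $s_n=z_{n+1}-z_n$ has norm at most $2\ell$. The error $\xi_n=m_n-\nabla_\eta g(z_n)$ satisfies

$$\xi_{n+1}=(1-\beta)\xi_n+\beta\varepsilon_n+\big[(1-\beta)\nabla_\eta g(z_n)+\beta\nabla_\eta g(z_n+s_n/\beta)-\nabla_\eta g(z_n+s_n)\big],$$

where $\varepsilon_n$ is a martingale difference with variance at most $\sigma_g^2/B_g$. In the bracket, the constant and linear Taylor terms cancel, so its norm is at most $4L\ell^2/\beta$. After unrolling the recursion, the brackets contribute at most $4L\ell^2/\beta^2=4L\ell$. The initial error and the accumulated noise each have second moment at most $\beta\sigma_g^2/B_g\le\ell^2$. Thus $\mathbb E\|\xi_n\|^2=O(\ell^2)$.

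Let $P(z)=g(z)-g^*(\theta)$, which is $O(1)$-smooth by (F2) and (4). By (F1) and (F2),

$$\|\nabla_\theta P(z_n)\|\le Ld_n\le\kappa\|\nabla_\eta g(z_n)\|.$$

Also $\langle\nabla_\eta g(z_n),m_n/\|m_n\|\rangle\ge\|\nabla_\eta g(z_n)\|-2\|\xi_n\|$. The policy step therefore cancels at most half of the descent term of the retriever step, and (F1) gives

$$P(z_{n+1})-P(z_n)\le-\tfrac12\mu\ell d_n+2\ell\|\xi_n\|+O(\ell^2).\tag{9}$$

Sum (9) and use $1/(N\ell)\le\alpha\epsilon$. This gives $\operatorname{avg}[d_n]=O(\alpha\epsilon+\ell)=O(\alpha D)$.

For the second moment, let $\Gamma_n=\sqrt{P(z_n)}$, which lies between $\sqrt{\mu/2}\,d_n$ and $\sqrt{L/2}\,d_n$. The square root of a nonnegative smooth function is Lipschitz, so $|\Gamma_{n+1}-\Gamma_n|=O(\ell)$. Insert this bound and (9) into the identity

$$\Gamma_{n+1}^3-\Gamma_n^3=\tfrac32\Gamma_n(\Gamma_{n+1}^2-\Gamma_n^2)+(\Gamma_{n+1}-\Gamma_n)^2(\Gamma_{n+1}+\tfrac12\Gamma_n).$$

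By Young's inequality, there is a constant $c>0$ such that

$$\Gamma_{n+1}^3-\Gamma_n^3\le-c\,\ell d_n^2+O(\ell\|\xi_n\|^2+\ell^3).$$

Summing gives $\operatorname{avg}[d_n^2]=O(\alpha\epsilon+\ell^2)=O(\epsilon)$. ∎

### A.4 Proof of Theorem 1

We first bound the decrease of $F$ in one iteration. Let $\theta$ lie on the segment from $\theta_n$ to $\theta_{n+1}$. By (4), there is $z^*=(\theta,\eta^*)$ on the graph of $S$ with

$$\|z^*-z_n\|\le d_n+2\kappa\alpha D\le d_n+D/2.$$

Apply (5), expand $\nabla f$ at $z_n$, and use the definitions of $\mathrm{gap}_n$ and $e_n$:

$$\begin{aligned}\langle\nabla F(\theta),(\bar y_n)_\theta\rangle&\ge\langle b_n,\bar y_n\rangle-(d_n+\tfrac D2)\|A_n\bar y_n\|-LD(D+d_n)^2-c_0G_nD\\&\ge D\nu_n+(\tfrac D2-d_n)\|q_n\|-E_n,\end{aligned}$$

where

$$E_n=\mathrm{gap}_n+(D+d_n)e_n+LD(D+d_n)^2+c_0G_nD\ge0.$$

Since $d_n$ is known before iteration $n$, Lemmas 2, 4 and 5 give $\operatorname{avg}[E_n]=O(\epsilon D)$.

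The step size satisfies

$$\alpha_n\le\alpha,\qquad\alpha_n\|q_n\|\le\alpha\tau,\qquad\alpha_n(\nu_n+\|q_n\|)\ge\alpha\tau\,\mathbf 1_{\{\nu_n\ge\tau\}}.$$

Integrating along the segment therefore yields

$$F(\theta_n)-F(\theta_{n+1})\ge\alpha\Big(\frac{\tau D}2\mathbf 1_{\{\nu_n\ge\tau\}}-\tau d_n-E_n\Big).$$

Sum over $n$ and take expectations. For the index $n$ drawn in Step 3,

$$\Pr(\nu_n\ge\tau)\le\frac{2\Delta}{\alpha\tau DN}+\frac{2\operatorname{avg}[d_n]}D+\frac{2\operatorname{avg}[E_n]}{\tau D}=O(\alpha).$$

By Markov's inequality, $\Pr(d_n>D)$ and $\Pr(G_n>\tau)$ are also $O(\alpha)$. Fix $\alpha$ so small that these three probabilities sum to at most $\pi/2$. From now on, $\tau=O(\epsilon)$.

Outside the three events, $\|\nabla f(\hat\theta,\bar\eta)\|\le\nu_n+LD^2/2=O(\epsilon)$. Lemma 3 then gives $\|\nabla F(\hat\theta)\|=O(\epsilon)$. The third term of (7) is at most $G_n=O(\epsilon)$.

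Next consider Step 4. Condition on an outcome of Steps 1–3 outside the three events. Let $\psi=\gamma^{-1}\mathcal L_\gamma(\hat\theta,\cdot)$, and let $h_j$ be its expected optimality gap after $j$ steps. The distance bound in Lemma 3 and the bound on $\nabla f(\hat\theta,\bar\eta)$ give $\|\nabla\psi(\bar\eta)\|=O(1)$. So $h_0=O(1)$ by the PL inequality. Step $j$ has variance $O(\lambda^j)$, so smoothness and PL give

$$h_{j+1}\le(1-\mu/L')h_j+O(\lambda^j).$$

Hence $h_J=O(\lambda^J)=O(\epsilon^2)$, and $\mathbb E\|\nabla\psi(\hat\eta)\|^2\le2L'h_J=O(\epsilon^2)$. By Markov's inequality, the second term of (7) is $O(\epsilon)$ except with probability $\pi/2$.

Finally, we count samples. Steps 1–3 use

$$O(NB_g)=O\Big(\frac1{\epsilon D}+\frac{\sigma_g^2}{\epsilon D^{5/2}}\Big)\ \text{RAG samples},\qquad 6NKB_f=O\Big(\frac1{\epsilon^2}+\frac{\sigma_f^2}{\epsilon^3D}\Big)\ \text{RL samples}.$$

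Step 4 adds $O(\log(2/\epsilon)+\sigma_g^2\epsilon^{-2})$ and $O(\log(2/\epsilon)+\sigma_f^2\epsilon^{-2})$ samples, respectively, which these bounds absorb. Substituting $D=\epsilon$ and $D=\sqrt\epsilon$ gives (a) and (b). ∎

### A.5 Proof of Corollary 1

Let $\eta^*\in S(\theta)$ be nearest to $\eta$, and put $s=\|\eta-\eta^*\|$. By (F1) and (7),

$$\gamma\mu s\le\gamma\|\nabla_\eta g(\theta,\eta)\|\le\|\nabla_\eta\mathcal L_\gamma(\theta,\eta)\|+\|\nabla_\eta f(\theta,\eta)\|\le O(\epsilon)+Ls.$$

Since $\gamma\mu\ge2L$, we get $s=O(\epsilon)$. By (5) and (7), $\|\nabla f(\theta,\eta^*)\|=O(\epsilon)$. Smoothness now proves the first claim. Applying (5) with $\gamma'$ in place of $\gamma$ proves the last. ∎

## B Proofs of the lower bounds

Notation in this appendix is local, and hidden constants are absolute. Fix two smooth nondecreasing functions:

- $\chi:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$;
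- $\phi\ge0$, whose derivative has compact support and equals $1$ on $[-2,2]$.

### B.1 Hard instances

The instances are chains. In the first two, policy coordinate $i+1$ becomes visible only after retriever coordinate $i$ has moved, and only a RAG sample shows how to move it.

Let $r=\sqrt\epsilon$, let $h\in\{r,\sqrt r\}$ be as in the table below, and put $M=\lfloor1/(\epsilon h)\rfloor$. Let $\theta,\eta\in\mathbb R^d$. Take orthonormal vectors $u_1,\dots,u_M$ and an orthogonal matrix $W$. Define

$$Q(v)=\big(1-\chi(\epsilon^2\|v\|^2)\big)v,\qquad x_i=\langle u_i,Q(\theta)\rangle,\qquad y_i=\langle Wu_i,Q(\eta)\rangle.$$

The map $Q$ is the identity for $\|v\|\le1/\epsilon$, is bounded by $\sqrt2/\epsilon$, and commutes with $W$. Its $k$th derivative is $O(\epsilon^{k-1})$ for $k=1,2,3$.

Define $\Lambda$ by $\Lambda(0)=0$ and $\Lambda'(t)=\chi(|t|/r)\,(1-\chi(t/h-3))$. With $\omega_0=1$, set

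$$f=\frac\epsilon2\|\theta\|^2+\sum_{i=1}^Mf_i,\qquad f_i=-\epsilon\big[\Lambda(x_i)+r\,\phi(x_i/r)\,\omega_{i-1}\big],$$

and let $g_i=-2rh\,\chi(x_i/h)\,\phi(y_i/h)$. The three instances are as follows.

| Instance | $h$ | $\omega_i$ for $i\ge1$ | $g$ | $\eta^*(\theta)$ |
|---|---|---|---|---|
| I | $r$ | $\chi(x_i/h-2)\,\chi(y_i/r)$ | $\frac12\Vert\eta-W\theta\Vert^2$ | $W\theta$ |
| II | $\sqrt r$ | $\chi(x_i/h-2)\,\chi(y_i/r)$ | $\frac12\Vert\eta\Vert^2+\sum_ig_i$ | $2r\sum_i\chi(x_i/h)Wu_i$ |
| III | $r$ | $\chi(x_i/h-2)$ | $\frac12\Vert\eta\Vert^2$ | $0$ |

**Lemma 6.** For small $\epsilon$, each instance satisfies Assumptions 1–3 as required in Theorem 2. Moreover, $|x_M|<r$ implies $\|\nabla F(\theta)\|>\epsilon/2$.

**Proof.** *Smoothness.* As a function of $(x,y)$, each $f_i$ has $k$th partial derivatives $O(\epsilon r^{1-k})$ for $k=1,2,3$. In instance II, each $g_i$ has $k$th partial derivatives $O(h^{3-k})$. Every summand involves at most three coordinates, and every coordinate occurs in at most two summands of each sum. So the derivatives of orders $1,2,3$ have operator norms

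- $O(\epsilon^{1/4})$, $O(r)$, $O(1)$ for $\sum_if_i$;
- $O(\epsilon^{-1/8})$, $O(h)$, $O(1)$ for $\sum_ig_i$.

By the chain rule, the same bounds hold in the variables $(\theta,\eta)$. This gives an absolute constant $L$. It also shows that $g$ and $g+f/\gamma$ are $\frac12$-strongly convex in $\eta$ for $\gamma\ge1$.

The listed $\eta^*$ is a stationary point of $g(\theta,\cdot)$, and hence its minimizer. In instance II, this uses that $\|\eta^*\|\le2r\sqrt M<1/\epsilon$ and that $\phi'(y_i/h)=1$ there.

*Flatness.* In instances I and II, if $x_i>3h$ then $y_i\ge2r$ at $\eta=\eta^*$. If $x_i\le3h$ then $\chi(x_i/h-2)=0$. Thus in every instance, at $\eta=\eta^*$,

$$\omega_i=\chi(x_i/h-2)\quad(i\ge1),\qquad\nabla_\eta f(\theta,\eta^*)=0.$$

The $\eta$-dependent part of $f$ is $O(\epsilon rM)=O(1)$. Therefore

$$|f(\theta,\eta)-f(\theta,\eta^*)|=O\big(\min\{\|\eta-\eta^*\|^2,1\}\big)=O(\|\eta-\eta^*\|^p).$$

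By strong convexity, $\eta^*$ also minimizes $\mathcal L_\gamma(\theta,\cdot)$, so $F(\theta)=f(\theta,\eta^*(\theta))$.

*Initial gaps.* We have $\eta^*(0)=0$ and $F(0)\le0$. Since $\Lambda\le5h$, we also have $\inf F\ge-O(\epsilon hM)=-O(1)$.

*Large gradient.* If $\|\theta\|>1/\epsilon$, then $\|\nabla F(\theta)\|\ge1-O(\epsilon^{1/4})>\epsilon/2$. Otherwise $Q(\theta)=\theta$. Let $j$ be the first index with $x_j<4h$, which exists because $|x_M|<r$. Then $\omega_{j-1}=1$. If $|x_j|\le2r$ then $\phi'(x_j/r)=1$, and otherwise $\Lambda'(x_j)=1$. The term $f_{j+1}$, if present, is nonincreasing in $x_j$. Hence

$$\langle\nabla F(\theta),u_j\rangle\le\epsilon x_j-\epsilon<(4h-1)\epsilon<-\epsilon/2.\qquad∎$$

### B.2 Proof of Theorem 2

**Oracles.** At a query point, let $k$ be the largest index with $|x_k|\ge r$, or $0$ if there is none. Put $g_0=f_{M+1}=0$, and let $\xi$ be a fresh Bernoulli($q$) variable. Some queries are called *revealing*, as specified below.

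- In instance I, both oracles are exact and $q=1$. Every RAG query is revealing.
- In instance II, the RL oracle is exact. The RAG oracle returns $\nabla g+(\xi/q-1)\nabla g_k$, with $q=\min\{1,C_0\epsilon/\sigma_g^2\}$. RAG queries with $\xi=1$ are revealing.
- In instance III, the RAG oracle is exact. The RL oracle returns $\nabla f+(\xi/q-1)\nabla f_{k+1}$, with $q=\min\{1,C_0\epsilon^2/\sigma_f^2\}$. RL queries with $\xi=1$ are revealing.

We have $\|\nabla g_k\|=O(\sqrt\epsilon)$, $\|\nabla f_{k+1}\|=O(\epsilon)$ and $\mathbb E(\xi/q-1)^2=(1-q)/q$. So Assumption 4 holds for a large absolute constant $C_0$.

Draw the frame $(u_i)$ and the matrix $W$ uniformly and independently. Treat the output as a last, non-revealing query $(\hat\theta,0)$.

**A simulated run.** The *stage* $m$ is the number of revealing queries made so far. Initially, disclose $u_1$. When a revealing query $(\theta,\eta)$ is made at stage $m$, disclose $W\theta$, $W^\top\eta$, $Wu_{m+1}$ and $u_{m+2}$. Thus $u_1,\dots,u_{m+1}$ and $Wu_1,\dots,Wu_m$ are known at stage $m$. We stop on reaching stage $M-1$.

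Call a query at stage $m$ *blind* if

$$|x_j|<r\ \text{ for all }j>m+1\qquad\text{and}\qquad|y_j|<r\ \text{ for all }j>m.$$

At a blind query, $k\le m+1$ is determined by known vectors. The answer is determined by the query, $\xi$ and the disclosed data, including the data this query discloses:

- In I and II, $\nabla f_i=0$ for $i\ge m+2$, and $f_1,\dots,f_{m+1}$ involve only known vectors.
- In I, $\nabla g=(\theta-W^\top\eta,\ \eta-W\theta)$.
- In II, $\nabla g_i=0$ for $i>k$. The term $\nabla g_k$ is absent when $\xi=0$ and known when $\xi=1$.
- In III, $\nabla g=(0,\eta)$, and $\nabla f_i=0$ for $i>k+1$. The term $\nabla f_{k+1}$ is absent when $\xi=0$ and known when $\xi=1$.

Define a simulated run that answers every query by these rules, as though it were blind. It agrees with the real run up to the first query that is not blind.

**All simulated queries are blind with probability $1-o(1)$ as $d\to\infty$.** Fix the algorithm's random seed and the oracle coins. Pad the run with queries at the origin so that, for all $m\le M-2$ and $t\le N_f+N_g+1$, the $t$th query of stage $m$ is defined. This query is a function of the data disclosed by stage $m$, and hence of $(W,u_1,\dots,u_{m+1})$.

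Let $j>m+1$. Given $(W,u_1,\dots,u_{m+1})$, the vector $u_j$ is uniform on the unit sphere of a subspace of dimension at least $d-M$. So $\mathbb Ex_j^2$ and $\mathbb Ey_j^2$ are at most $2\epsilon^{-2}/(d-M)$.

It remains to bound $y_{m+1}$. Let $E$ be the span of $u_1,\dots,u_m$ and of the vectors $\theta$ and $W^\top\eta$ from the first $m$ revealing queries. Then $\dim E\le3M$, and $E$ is a function of $(W,u_1,\dots,u_m)$. Writing $P_E$ for the orthogonal projection onto $E$, we obtain

$$\mathbb E\|P_Eu_{m+1}\|^2\le\frac{3M}{d-M}.$$

Given the whole frame, each disclosure evaluates $W$ or $W^\top$ at a vector determined by earlier data. By induction and invariance of the Haar measure, $W$ is therefore conditionally uniform among the orthogonal matrices with the same restriction to $E$. Hence $W(I-P_E)u_{m+1}$ is conditionally uniform on a sphere of radius at most $1$ in $(WE)^\perp$. Splitting $u_{m+1}$ into its two components gives

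$$\mathbb Ey_{m+1}^2\le\frac4{\epsilon^2}\Big(\frac{3M}{d-M}+\frac1{d-3M}\Big).$$

The number of triples $(m,t,j)$ does not depend on $d$. Markov's inequality and a union bound prove the claim.

**Counting queries.** Let $N$ be $N_g$ in instances I and II, and $N_f$ in instance III. The expected number of revealing queries is at most $qN$. Suppose all queries are blind and at most $M-2$ of them are revealing. Then $|x_M|<r$ at the output, and the algorithm fails by Lemma 6. Hence

$$\frac12\le\frac{qN}{M-1}+o(1).$$

Letting $d\to\infty$ gives $N\ge(M-1)/(2q)$. The three instances yield:

- I: $M\asymp\epsilon^{-3/2}$ and $q=1$, so $N_g=\Omega(\epsilon^{-3/2})$.
- II: $M\asymp\epsilon^{-5/4}$ and $1/q\ge\sigma_g^2/(C_0\epsilon)$, so $N_g=\Omega(\sigma_g^2\epsilon^{-9/4})$.
- III: $M\asymp\epsilon^{-3/2}$ and $1/q\ge\sigma_f^2/(C_0\epsilon^2)$, so $N_f=\Omega(\sigma_f^2\epsilon^{-7/2})$.

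Averaging the first two bounds completes the proof. ∎

### B.3 Proof of Proposition 1

Let $H$ be a smooth, compactly supported function with $H(t)=t^2/2$ on $[-1,1]$. Take

$$f(\theta,\eta)=-\phi(\epsilon\theta)+H(\theta-\eta),\qquad g(\theta,\eta)=\tfrac12(\theta-\eta)^2.$$

Assumptions 1–3 hold with $\mu=1/2$, $\gamma_0=2\sup|H''|$ and $\bar\delta=0$. Moreover $F(\theta)=-\phi(\epsilon\theta)$, so $|F'|=\epsilon$ on $[0,2/\epsilon]$.

Let $e_r=\theta_r-\eta_r$ and $b_r=b(1+1/\gamma)\mathbf 1_{\{T\mid r\}}\in[0,1]$. If $e_r\in[0,\epsilon]$ and $\theta_r\in[0,2/\epsilon]$, then

$$\eta_{r+1}=\eta_r+b_re_r,\qquad e_{r+1}=(1-b_r)e_r+a(\epsilon-e_r)\in[0,\epsilon].$$

So $\eta$ advances by at most $\epsilon$ per period. By induction, $0\le\theta_r\le\epsilon(\lceil r/T\rceil+1)\le2/\epsilon$ for all $r\le T\lfloor\epsilon^{-2}\rfloor$. ∎
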